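\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vb}[1]{\mathbf{#1}}
\renewcommand{\bar}[1]{\overline{#1}}
\renewcommand{\phi}{\varphi}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\title{A short convergence proof for the PDE-based approach to non-dominated sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-dominated sorting of random points has the Hamilton--Jacobi equation $U_{x_1}\cdots U_{x_d}=f$ as its continuum limit. Calder, Esedo\=glu and Hero proved that the backward difference scheme for this equation converges uniformly to the Pareto-monotone viscosity solution, when $f\geq 0$ is Lipschitz on a Lipschitz domain in the unit cube and vanishes elsewhere. We give a short proof of their theorem, which also allows $f$ to be merely uniformly continuous on the domain. The viscosity solution, whose existence the theorem presupposes, is compared with the numerical solution by one doubling of variables. We use no stability or regularity estimate for the scheme, and no comparison or uniqueness theorem for the equation.
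\end{abstract}

\section{Introduction}

Non-dominated sorting ranks a finite subset of $\R^d$ by removing its minimal elements for the componentwise order, then the minimal elements of what remains, and so on. It is a basic step in evolutionary algorithms for multiobjective optimization~\cite{deb}. The rank of a point equals the length of a longest chain ending at that point. For random points, the growth of longest chains was studied by Hammersley~\cite{hammersley}, Bollob\'as and Winkler~\cite{bw}, and Deuschel and Zeitouni~\cite{dz}.

Calder, Esedo\=glu and Hero~\cite{ceh14} showed that, for independent samples from a suitable density $f$, the rescaled ranks converge to a multiple of the nondecreasing viscosity solution of
\[
\text{(P)}\quad\left\{\begin{aligned}
U_{x_1}\cdots U_{x_d}&=f&&\text{in }\R^d_+,\\
U&=0&&\text{on }\partial\R^d_+,
\end{aligned}\right.
\]
where $\R^d_+=(0,\infty)^d$ and $d\geq2$. In~\cite{ceh15} they based a fast approximate sorting algorithm on a backward difference scheme for (P). The main theorem there, \cite[Theorem~1]{ceh15}, states that the scheme converges uniformly when $f$ is Lipschitz on a Lipschitz domain $\Omega\subset(0,1)^d$ and zero elsewhere.

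The difficulty is that $f$ may jump across $\partial\Omega$, while the Hamiltonian is not coercive and $U$ need not be Lipschitz. The proof in~\cite{ceh15} establishes a discrete comparison principle, and uses it with barriers to obtain an approximate H\"older estimate. It then extracts a limit by a variant of the Arzel\`a--Ascoli theorem, and shows that the limit solves (P) by the argument of Barles and Souganidis~\cite{bs}. Finally it appeals to the uniqueness theorem of~\cite{ceh14}, which in turn rests on a variational formula, a truncation property and two comparison principles. A second route is mentioned in~\cite{ceh15} and followed for a related equation in~\cite{dlpp}: one treats Lipschitz data first and then approximates by inf- and sup-convolutions. This also requires uniqueness theory for discontinuous data. The later convergence proofs in~\cite{calder17}, for this scheme and two others, assume that $f$ is continuous.

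Here we prove the theorem of~\cite{ceh15} directly from the definition of a viscosity solution, by maximizing one auxiliary function. The ingredients of that function are known. Doubling the variables between a grid and the continuum is due to Crandall and Lions~\cite{cl}. Shifting the penalty in an inward direction goes back to Soner~\cite{soner}; for its use with discontinuous data see Tourin~\cite{tourin} and Deckelnick and Elliott~\cite{de}. The work closest to ours in method is~\cite{de}, where the shift yields error bounds for schemes for equations of eikonal type with Lipschitz solutions; see also Festa and Falcone~\cite{ff}. The perturbation by a multiple of $x_1+\cdots+x_d$ comes from the proof of~\cite[Theorem~3]{ceh14}. Our contribution is to observe that these devices, applied to the numerical solution itself, replace all of the steps listed above.

Section~\ref{sec:scheme} recalls the scheme. Section~\ref{sec:conv} states the hypotheses and proves convergence, and Section~\ref{sec:disc} comments on the scope of the argument.

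\section{Numerical scheme}\label{sec:scheme}

Our notation follows~\cite{ceh15}. We write $x\leqq y$ if $x_i\leq y_i$ for every $i$, and call $u$ \emph{Pareto-monotone} if $x\leqq y$ implies $u(x)\leq u(y)$. Put $\vb 0=(0,\dots,0)$ and $\vb 1=(1,\dots,1)$. Intervals such as $[\vb 0,\infty)$ and $(h\vb 1,\infty)$ are understood coordinatewise. The map $\pi_c$ is the nearest point projection of $\R^d$ onto the box $[\vb 0,c]$, and $\lfloor x\rfloor_h$ is obtained by rounding each coordinate of $x$ down to a multiple of $h$.

With $D_i^-u(x)=(u(x)-u(x-he_i))/h$, the scheme of~\cite{ceh15} is
\[
\text{(S)}\quad\left\{\begin{aligned}
D_1^-U_h(x)\cdots D_d^-U_h(x)&=f(\lfloor x\rfloor_h)&&\text{for }x\in(h\vb 1,\infty),\\
U_h(x)&=0&&\text{for }x\in[\vb 0,\infty)\setminus(h\vb 1,\infty).
\end{aligned}\right.
\]
Let $U_h$ be a Pareto-monotone solution. Extended by zero to $\R^d$, it remains Pareto-monotone. We need (S) only at the centres of the grid cells, so we set
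\[
u_h(x)=U_h\big(x+\tfrac h2\vb 1\big)\qquad\text{for }x\in h\Z^d .
\]
Then $u_h$ is Pareto-monotone and
\begin{equation}\label{eq:grid}
D_1^-u_h\cdots D_d^-u_h=f\ \text{ on }h\Z^d\cap\R^d_+,\qquad u_h=0\ \text{ on }h\Z^d\setminus\R^d_+ .
\end{equation}
For any $f\geq0$, the system \eqref{eq:grid} has exactly one Pareto-monotone solution, computed one point at a time. Indeed, the product at $x$ increases strictly from $0$ to $\infty$ as $u_h(x)$ increases from $\max_i u_h(x-he_i)$. Everything below applies equally if $U_h$ is taken to be the step function $u_h(\lfloor\cdot\rfloor_h)$.

\section{Convergence of numerical scheme}\label{sec:conv}

We assume that $f:\R^d\to[0,\infty)$ satisfies the following condition.
\begin{itemize}
\item[(H)] There is an open set $\Omega\subset(0,1)^d$ with Lipschitz boundary, and a continuous function $\bar f$ on $\bar\Omega$, such that $f=\bar f$ in $\Omega$, $f\leq\bar f$ on $\partial\Omega$, and $f=0$ outside $\bar\Omega$.
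\end{itemize}
In~\cite{ceh15}, $f|_\Omega$ is Lipschitz and the values on $\partial\Omega$ are not spelled out. The uniqueness theorem invoked there assumes $f=0$ off $\Omega$ \cite[(H1)]{ceh14}, so (H) contains that setting. Some restriction on $\partial\Omega$ is necessary; see Section~\ref{sec:disc}. Let $f^*$ and $f_*$ be the upper and lower semicontinuous envelopes of $f$. By (H),
\begin{equation}\label{eq:env}
f_*=f=\bar f\ \text{ in }\Omega,\qquad f\leq f^*\leq\bar f\ \text{ on }\bar\Omega,\qquad f=f^*=0\ \text{ outside }\bar\Omega .
\end{equation}

As in~\cite{ceh14}, a \emph{viscosity solution} of (P) is a continuous function $U$ on $[\vb 0,\infty)$, vanishing on $\partial\R^d_+$, such that for all $y\in\R^d_+$ and $\phi\in C^1(\R^d_+)$,
\begin{align}
\phi_{x_1}(y)\cdots\phi_{x_d}(y)&\geq f_*(y)&&\text{if $U-\phi$ has a local minimum at $y$},\label{eq:super}\\
\phi_{x_1}(y)\cdots\phi_{x_d}(y)&\leq f^*(y)&&\text{if $U-\phi$ has a local maximum at $y$}.\label{eq:sub}
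\end{align}
The theorem of~\cite{ceh15} concerns the Pareto-monotone viscosity solution that satisfies
\begin{equation}\label{eq:infty}
U=U\circ\pi_{\vb 1}.
\end{equation}
For its existence see~\cite[Theorem~2]{ceh14}. From now on $U$ is any such solution, extended by zero to $\R^d$. The extension is Pareto-monotone and still satisfies \eqref{eq:infty}. It is therefore bounded and uniformly continuous, so
\[
\omega(t)=\sup_{|x-y|\leq t}|U(x)-U(y)|
\]
is bounded and tends to $0$ with $t$.

\subsection{Analysis of the numerical scheme}

We need two elementary facts. The first says that it is enough to control the error on the finite grid $G_h=h\Z^d\cap[0,2]^d$.

\begin{lemma}\label{lem:finite}
Assume (H), and let $U$, $U_h$ and $u_h$ be as above with $0<h\leq1$. Then
\[
\sup_{[\vb 0,\infty)}|U_h-U|\leq\max_{G_h}|u_h-U|+\omega\big(2\sqrt d\,h\big).
\]
\end{lemma}

\begin{proof}
Let $c\geqq\vb 1$ be the largest point of $G_h$. Then $U=U\circ\pi_c$ by \eqref{eq:infty}. We claim that also $u_h(x)=u_h(\pi_c(x))$ for $x\in h\Z^d$. If $u_h(x)=0$, this follows from \eqref{eq:grid} and monotonicity. Otherwise, choose a minimal grid point $x'\leqq x$ with $u_h(x')=u_h(x)$. All backward differences at $x'$ are positive, so $f(x')>0$ and hence $x'\leqq\vb 1$. Thus $x'\leqq\pi_c(x)\leqq x$, and monotonicity gives the claim. Consequently the supremum of $|u_h-U|$ over $h\Z^d$ equals its maximum over $G_h$.

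For $x\in[\vb 0,\infty)$, the grid points $x^\pm=\lfloor x\rfloor_h\pm h\vb 1$ satisfy $u_h(x^-)\leq U_h(x)\leq u_h(x^+)$ and $|x-x^\pm|\leq2\sqrt d\,h$. The estimate follows.
\end{proof}

The second is the usual cone property of a Lipschitz domain.

\begin{lemma}\label{lem:cone}
Let $\Omega\subset\R^d$ be open with Lipschitz boundary. For each $z\in\R^d$ there are $\eta\in\R^d$ and $r>0$ such that
\[
a+t(\eta+\xi)\in\Omega\qquad\text{whenever }a\in\bar\Omega,\ \ |a-z|<r,\ \ 0<t<r,\ \ |\xi|<1 .
\]
\end{lemma}

\begin{proof}
If $z\notin\partial\Omega$, take $\eta=0$ and $r$ small. If $z\in\partial\Omega$, then in suitable orthonormal coordinates $\Omega$ coincides near $z$ with $\{x_d>\gamma(x_1,\dots,x_{d-1})\}$, where $\gamma$ is $L$-Lipschitz. Take $\eta=(L+1)e_d$ in these coordinates and $r$ small. The function $x_d-\gamma(x_1,\dots,x_{d-1})$ is nonnegative at $a$, and the step $t(\eta+\xi)$ increases it by at least $t(L+1)(1-|\xi|)>0$.
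\end{proof}

\subsection{Convergence of numerical scheme}

The idea is as follows. If the error does not tend to zero, we find nearby points at which the discrete gradient of $u_h$ and a test gradient of $U$ are ordered, with a fixed gap in every coordinate. So $f$ must drop by a fixed amount from one point to the other. But the penalty is shifted so that the step from the first point to the second leads into $\Omega$, and $f$ cannot drop along such a step.

\begin{theorem}\label{thm:conv}
Let $f$ be nonnegative and satisfy (H), and let $U$ be a Pareto-monotone viscosity solution of (P) satisfying \eqref{eq:infty}. For $h>0$ let $U_h$ be a Pareto-monotone solution of (S). Then $U_h\to U$ uniformly on $[\vb 0,\infty)$ as $h\to0$.
\end{theorem}

\begin{proof}
Fix $\delta>0$ and a sign $s\in\{1,-1\}$, and put
\[
E_h(x)=s\big(u_h(x)-U(x)\big)-\delta(x_1+\cdots+x_d),\qquad m_h=\max_{G_h}E_h .
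\]
It suffices to show that $\limsup_{h\to0}m_h\leq0$. The two signs then give $\limsup_{h\to0}\max_{G_h}|u_h-U|\leq2d\delta$ for every $\delta>0$, and Lemma~\ref{lem:finite} finishes the proof.

Suppose instead that $m_h=E_h(z_h)\geq\theta>0$ along a sequence $h\to0$, where $z_h\in G_h$. We may assume that $z_h\to z$. All limits below are taken along this sequence, and $h$ is assumed small. Let $\eta$ be given by Lemma~\ref{lem:cone} at $z$, set $\eps=h^{1/3}$, and define on $G_h\times\R^d$
\[
\Phi(x,y)=s\big(u_h(x)-U(y)\big)-\delta(x_1+\cdots+x_d)-|x-z|^2-\Big|\frac{y-x}{\eps}-s\eta\Big|^2 .
\]
Since $G_h$ is finite and $U$ is bounded and continuous, $\Phi$ attains its maximum. From now on $(x,y)$ is a maximum point, depending on $h$, and $w=(y-x)/\eps-s\eta$.

\medskip\noindent\emph{1. Location of the maximum.}
We have
\[
E_h(x)+\omega(|x-y|)-|x-z|^2-|w|^2\ \geq\ \Phi(x,y)\ \geq\ \Phi(z_h,z_h+s\eps\eta)\ =\ m_h+o(1),
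\]
and so
\[
\big(m_h-E_h(x)\big)+|x-z|^2+|w|^2\leq\omega(|x-y|)+o(1).
\]
The three terms on the left are nonnegative. As $\omega$ is bounded, so is $w$. Hence $|x-y|=O(\eps)$, and the right side tends to zero. Therefore
\begin{equation}\label{eq:loc}
x\to z,\qquad y\to z,\qquad w\to0,\qquad E_h(x)\geq\theta/2 .
\end{equation}
Since $E_h\leq0$ on $G_h\cap\partial\R^d_+$, it follows that $x\in\R^d_+$.

\medskip\noindent\emph{2. The two gradients.}
Let $\phi(y')=-s\,|(y'-x)/\eps-s\eta|^2$. Then $U-\phi$ has a minimum at $y$ if $s=1$, and a maximum at $y$ if $s=-1$. Put
\[
p=D\phi(y)=-\frac{2sw}{\eps},\qquad q=\big(D_1^-u_h(x),\dots,D_d^-u_h(x)\big).
\]
By monotonicity and \eqref{eq:grid}, $q\geqq\vb 0$ and $q_1\cdots q_d=f(x)$. Since $x-he_i\in G_h$, expanding the squares gives
\[
0\leq\frac{\Phi(x,y)-\Phi(x-he_i,y)}{h}=s(q_i-p_i)-\delta-2(x_i-z_i)+h+\frac{h}{\eps^2}.
\]
The last three terms tend to zero, so
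\begin{equation}\label{eq:gap}
s(q_i-p_i)\geq\delta/2\qquad\text{for }i=1,\dots,d .
\end{equation}

\noindent\emph{3. The contradiction.}
Let $s=1$. For $t>0$ we have $\phi(y)-\phi(y-te_i)\geq U(y)-U(y-te_i)\geq0$, so $p\geqq\vb 0$. By \eqref{eq:gap},
\[
f(x)=q_1\cdots q_d\geq p_1\cdots p_d+(\delta/2)^d>0 .
\]
Thus $x\in\bar\Omega$, and $y=x+\eps(\eta+w)$ lies in $\Omega$ by \eqref{eq:loc} and Lemma~\ref{lem:cone}. Now \eqref{eq:super} and \eqref{eq:env} give $\bar f(x)\geq\bar f(y)+(\delta/2)^d$.

Let $s=-1$. Then $U(x)\geq E_h(x)\geq\theta/2$, so $U(y)>0$ and $y\in\R^d_+$. By \eqref{eq:sub} and \eqref{eq:gap},
\[
f^*(y)\geq p_1\cdots p_d\geq q_1\cdots q_d+(\delta/2)^d=f(x)+(\delta/2)^d>0 .
\]
Thus $y\in\bar\Omega$, and $x=y+\eps(\eta-w)$ lies in $\Omega$ by \eqref{eq:loc} and Lemma~\ref{lem:cone}. Now \eqref{eq:env} gives $\bar f(y)\geq\bar f(x)+(\delta/2)^d$.

In both cases $x$ and $y$ are points of $\bar\Omega$ that tend to $z$, while $|\bar f(x)-\bar f(y)|\geq(\delta/2)^d$. This contradicts the continuity of $\bar f$.
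\end{proof}

Uniqueness was not used, and we recover it as a consequence; compare~\cite[Theorem~5]{ceh14}.

\begin{corollary}
If $f$ is nonnegative and satisfies (H), then (P) has at most one Pareto-monotone viscosity solution satisfying \eqref{eq:infty}.
\end{corollary}

\begin{proof}
Every such solution is the limit of the step functions $u_h(\lfloor\cdot\rfloor_h)$ determined by \eqref{eq:grid}.
\end{proof}

\section{Discussion}\label{sec:disc}

The proof is short for two reasons. First, the shift is applied only to the argument of $U$, which is continuous by definition, so no bound or modulus of continuity is needed for $u_h$. Second, \eqref{eq:gap} compares $p$ and $q$ coordinate by coordinate, so it does not matter that they may be large. This is why neither coercivity nor truncation is needed. The argument does not construct $U$ or give a rate of convergence, and it does not recover the approximate H\"older estimate of~\cite{ceh15}, which is of independent interest.

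Finally, the values of $f$ on $\partial\Omega$ cannot be left arbitrary. Let $d=2$ and $\Omega=\{x\in(0,1)^2:x_2>x_1+\frac12\}$, and let $f$ be the indicator function of the segment $\{(t,t+\frac12):0<t<\frac12\}\subset\partial\Omega$. For $h=1/(2n+1)$ the segment contains no grid point, and $u_h\equiv0$. For $h=1/(2n)$ it contains $n-1$ consecutive diagonal grid points. At each of them some backward difference quotient is at least $1$, so $u_h(x)\geq u_h(x-h\vb 1)+h$. Hence $u_h(\vb 1)\geq\frac12-h$, and the scheme has no limit.

\begin{thebibliography}{99}

\bibitem{bs} G.~Barles and P.~E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.}, 4:271--283, 1991.

\bibitem{bw} B.~Bollob\'as and P.~Winkler. The longest chain among random points in Euclidean space. \emph{Proc. Amer. Math. Soc.}, 103:347--353, 1988.

\bibitem{dlpp} J.~Calder. Directed last passage percolation with discontinuous weights. \emph{J. Stat. Phys.}, 158:903--949, 2015. arXiv:1402.3381.

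\bibitem{calder17} J.~Calder. Numerical schemes and rates of convergence for the Hamilton--Jacobi equation continuum limit of nondominated sorting. \emph{Numer. Math.}, 137:819--856, 2017. arXiv:1508.01557.

\bibitem{ceh14} J.~Calder, S.~Esedo\=glu, and A.~O. Hero. A Hamilton--Jacobi equation for the continuum limit of non-dominated sorting. \emph{SIAM J. Math. Anal.}, 46:603--638, 2014. Statements are numbered as in arXiv:1302.5828.

\bibitem{ceh15} J.~Calder, S.~Esedo\=glu, and A.~O. Hero. A PDE-based approach to non-dominated sorting. \emph{SIAM J. Numer. Anal.}, 53:82--104, 2015. Statements are numbered as in arXiv:1310.2498.

\bibitem{cl} M.~G. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton--Jacobi equations. \emph{Math. Comp.}, 43:1--19, 1984.

\bibitem{deb} K.~Deb, A.~Pratap, S.~Agarwal, and T.~Meyarivan. A fast and elitist multiobjective genetic algorithm: NSGA-II. \emph{IEEE Trans. Evol. Comput.}, 6:182--197, 2002.

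\bibitem{de} K.~Deckelnick and C.~M. Elliott. Uniqueness and error analysis for Hamilton--Jacobi equations with discontinuities. \emph{Interfaces Free Bound.}, 6:329--349, 2004.

\bibitem{dz} J.-D. Deuschel and O.~Zeitouni. Limiting curves for i.i.d.\ records. \emph{Ann. Probab.}, 23:852--878, 1995.

\bibitem{ff} A.~Festa and M.~Falcone. An approximation scheme for an eikonal equation with discontinuous coefficient. \emph{SIAM J. Numer. Anal.}, 52:236--257, 2014.

\bibitem{hammersley} J.~M. Hammersley. A few seedlings of research. In \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, vol.~1, pages 345--394, 1972.

\bibitem{soner} H.~M. Soner. Optimal control with state-space constraint I. \emph{SIAM J. Control Optim.}, 24:552--561, 1986.

\bibitem{tourin} A.~Tourin. A comparison theorem for a piecewise Lipschitz continuous Hamiltonian and application to shape-from-shading problems. \emph{Numer. Math.}, 62:75--85, 1992.

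\end{thebibliography}

\end{document}
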